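# The Optimal Number of Matches: Second-Order Risk and Oracle Selection for Augmented Match Weighted Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor matching requires a number of matches $K$, and first-order theory does not determine it. We find the $K\le n/\log n$ that minimizes the mean squared error of regression-adjusted matching on a fixed $d$-dimensional variable. We assume bounded outcomes, smooth conditional moments, and densities that are smooth and positive in both arms on a compact convex set. For a known propensity score, the optimum is an explicit multiple of $n^{1/2}$. It balances two variance terms, and the bias plays no part. The optimum has order $n^{1/3}$ for $d=2$. If the leading bias coefficient is nonzero, it has order $n^{1/7}$ for $d=3$, is bounded for $d=4$, and is eventually one for $d\ge5$. Under a correct outcome model its order is $n^{1/(d+1)}$.

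We then give one randomized, data-driven rule that attains the optimal excess risk, constant included, in all these cases. The guarantee is for the actual mean squared error after selection. When the matching variable is a balancing score, the regression may be fitted by least squares on the same sample. Matching on an estimated score is not covered.

## 1. Introduction

Matching estimators impute each missing potential outcome from the $K$ closest units in the other arm. Abadie and Imbens (2006, 2011) developed the theory for fixed $K$, and Chen and Han (2024) identified the limiting variance in general dimension. Lin, Ding and Han (2023) showed that bias-corrected matching becomes efficient when $K$ diverges. He and Han (2024) treated propensity score matching with diverging $K$. These results give the same limit for a wide range of sequences, so they cannot rank them. Imbens and Wooldridge (2009) had already listed the optimal number of matches, and its choice from data, as open questions.

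Xu, Zhang and Yang (2023) meet these questions in their augmented match weighted (AMW) estimator, which puts matching weights into the doubly robust formula. They argue that variance falls and bias grows with $K$, and they select $K$ by cross-validation anchored at $K=1$. Ramírez-Hassan et al. (2020) propose another cross-validation rule. Armstrong and Kolesár (2021) optimize a different criterion, the worst-case conditional risk under a given Lipschitz constant. Second-order expansions are available for kernel estimators (Powell and Stoker 1996; Ichimura and Linton 2005; Frölich 2005). We know of none for nearest neighbor matching.

This article supplies one. Under the smoothness and support conditions of Section 2, as $K\to\infty$ with $K=o(n)$,

$$
n\,\mathrm{MSE}(K)-\Sigma=\{1+o(1)\}\Big\{\frac{\alpha}{K}+\gamma\Big(\frac Kn\Big)^{1/d}\Big\}+\{\beta+o(1)\}^2\,n\Big(\frac Kn\Big)^{4/d},
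$$

where $\Sigma$ is the first-order variance and all constants are explicit. The $\gamma$ term is a variance that *increases* with $K$. Near the edge of the support, matching uses some units too rarely and others too often, and this layer thickens as $K$ grows. The resulting orders of the optimal $K$ are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| $\beta\ne0$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/7}$ | bounded | $K=1$ |
| Correct outcome model | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ | $n^{1/(d+1)}$ |

Balancing $1/K$ against squared bias would give $n^{3/5}$ for a scalar score, which is the wrong order.

Two ingredients have precedents. Abadie and Imbens (2006) found $\alpha$ for $d=1$ and the interior part of $\beta$ for fixed $K$. Viel, Truquet and Yamane (2025) bounded the bias by $O\{(K/n)^{2/d}\}$ in the presence of a boundary. To our knowledge, the edge variance, the full expansion, the optimal $K$ and the selection theorem are new.

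Section 2 sets out the estimator and the anchored rule. Section 3 describes our rule, Section 4 states the theory, and Section 5 discusses its limits. Proofs are in the Supplementary Materials.

## 2. A review of methodologies

### 2.1 Basic setup

We observe i.i.d. $(X_i,A_i,Y_i)$, $i\le n$, with $A_i\in\{0,1\}$ and $Y_i=Y_i(A_i)$. The target is $\tau=E\{Y(1)-Y(0)\}$.

Units are matched on a fixed function $V=V(X)\in\mathbb R^d$, such as $X$ itself or the propensity score $e(X)$. Let $u_0,u_1$ be fixed working regressions, possibly zero, and put

$$R=Y-u_A(X),\qquad D=u_1(X)-u_0(X).$$

Let $f_a$ be the density of the measure $\mu_a=P(A=a,V\in\cdot\,)$, and define

$$r_a=f_{1-a}/f_a,\qquad m_a(v)=E(R\mid V=v,A=a),\qquad \varepsilon=R-m_A(V),$$

$$\sigma_a^2(v)=E(\varepsilon^2\mid V=v,A=a),\qquad \chi_a(v)=E(D\varepsilon\mid V=v,A=a).$$

**Assumption 1.** $\{Y(0),Y(1)\}\perp A\mid X$ and $0<e(X)<1$. Either $A\perp X\mid V$, or $u_a(X)=E\{Y(a)\mid X\}$ for both $a$.

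**Assumption 2.** The support $\Omega$ of $V$ is compact and convex with nonempty interior. On $\Omega$, the functions $f_a$ and $\sigma_a^2$ are positive and $C^1$, $\chi_a$ is $C^1$, and $m_a$ is $C^2$. The variables $Y$, $u_0(X)$ and $u_1(X)$ are bounded.

The support conditions are those of Abadie and Imbens (2006). Either alternative in Assumption 1 gives $\tau=E\{D+m_1(V)-m_0(V)\}$. A correct outcome model has $m_a=0$.

### 2.2 K-nearest neighbor matching and the AMW estimator

Let $\mathcal J(j)$ contain the $K$ units of the opposite arm nearest to $V_j$ in Euclidean distance. Put $M_i=\sum_j1\{i\in\mathcal J(j)\}$, $W_i=M_i/K$ and $s_i=2A_i-1$. The AMW estimator is

$$\hat\tau_K=\frac1n\sum_{i=1}^n\{D_i+s_i(1+W_i)R_i\}.$$

It reduces to simple matching if $u_a=0$, and to bias-corrected matching if $V=X$.

Write $r_i=r_{A_i}(V_i)$ and $\delta_i=W_i-r_i$. For a pair of functions $g=(g_0,g_1)$, let

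$$T_K(g)=\frac1{nK}\sum_j\sum_{i\in\mathcal J(j)}\{g_{A_i}(V_i)-g_{A_i}(V_j)\}.$$

If each arm has at least $K$ units, then

$$T_K(g)=\frac1n\sum_i\{W_ig_{A_i}(V_i)-g_{1-A_i}(V_i)\}.\tag{1}$$

Substituting $R_i=m_{A_i}(V_i)+\varepsilon_i$ therefore gives

$$\hat\tau_K-\tau=\bar\psi+N_K+B_K,\qquad N_K=\frac1n\sum_is_i\delta_i\varepsilon_i,\qquad B_K=T_K(-m_0,m_1).\tag{2}$$

Here $\bar\psi$ is the average of the centered i.i.d. variables

$$\psi_i=D_i+m_1(V_i)-m_0(V_i)-\tau+s_i(1+r_i)\varepsilon_i.$$

Let $\Sigma=E\psi_1^2$. This is the efficiency bound if $V=X$, or if both alternatives in Assumption 1 hold. We study the *excess risk*

$$\mathcal E(K)=nE(\hat\tau_K-\tau)^2-\Sigma .$$

### 2.3 Anchored cross-validation

Xu, Zhang and Yang draw random half-samples $H_1,\dots,H_J$ and estimate the bias by

$$\hat b(K)=\frac1J\sum_{j=1}^J\{\hat\tau_K(H_j)-\hat\tau_1(H_j^c)\}\quad(K>1),\qquad \hat b(1)=0.$$

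Their choice $\hat K_{\rm cv}$ minimizes $\hat v(K)+\hat b(K)^2$ over a candidate set, where $\hat v(K)$ is a bootstrap variance.

## 3. Proposed methodology

Near the optimum, the bias can be much smaller than the noise in $\hat\tau_1$. We therefore measure each part of the risk at a value of $K$ where it is large, and extrapolate. Put

$$L=\lfloor n/\log n\rfloor,\quad K_0=\lceil\log n\rceil,\quad K_1=\lceil\sqrt n\rceil,\quad \lambda_K=\frac{\Gamma(K+1+2/d)}{\Gamma(K+1)}.$$

Note that $\lambda_K\sim K^{2/d}$.

**Step 1.** Let $\ell(i)$ be the nearest other unit in the arm of unit $i$. Using the weights for $K$ matches, compute

$$\hat S(K)=\frac1{2n}\sum_i(1+W_i)^2(R_i-R_{\ell(i)})^2,\qquad \hat q(K)=\hat S(K)-\hat S(K_1).$$

**Step 2.** Set $\hat Q(K)=\hat q(K)$ for $K\le K_0$. For $K_0<K\le L$, set

$$\hat Q(K)=\frac{K_0}K\,\hat q(K_0)+\Big(\frac KL\Big)^{1/d}\hat q(L).$$

**Step 3.** Set $\hat{\mathcal E}(K)=\hat Q(K)+n(\lambda_K/\lambda_L)^2(\hat\tau_L-\hat\tau_1)^2$.

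**Step 4.** Draw $\hat K\in\{1,\dots,L\}$ with probabilities proportional to $\hat{\mathcal E}(K)^{-\log^2n}$. If some $\hat{\mathcal E}(K)\le0$, take $\hat K=1$. Report $\hat\tau_{\hat K}$.

The rule uses no sample splitting and estimates no density, derivative or boundary. Step 1 uses the conditional variance estimator of Abadie and Imbens (2006). Estimating bias from an oversmoothed pilot follows Powell and Stoker (1996). Step 4 is a nearly deterministic minimization. As in McSherry and Talwar (2007), the randomization limits its sensitivity to the data.

## 4. Main theory

### 4.1 Second-order risk based on fixed regressions

Let $B(z,\rho)$ denote an open ball, $|\cdot|$ applied to a set its volume, and $\omega=|B(0,1)|$. Let $x_t$ lie at depth $t$ in a half-space $H$. Three constants depend only on $d$.

- Let $\kappa_d=\omega^{-1}E|B(\vartheta,1)\cap B(\vartheta',1)|$, for independent uniform unit vectors $\vartheta,\vartheta'$.
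- Let $\xi_d=\int_0^2\{w(t)-1\}^2dt$, where $w(t)$ is $\omega^{-1}$ times the volume of $\{z\in H:|B(z,\|z-x_t\|)\cap H|<\omega\}$.
- Let $\eta_d=\int_0^1j(t)\,dt$. Here $j(t)$ is the distance from $x_t$ to the centroid of $B(x_t,s)\cap H$, with $s$ chosen to give this set volume $\omega$.

For $d=1$ they equal $1/2$, $1/6$ and $1/2$. Let $\nu$ be the outer normal and $dS$ surface measure on $\partial\Omega$, which is counting measure if $d=1$. Define

$$\alpha=\sum_a\int_\Omega(r_a+\kappa_dr_a^2)\sigma_a^2f_a,\qquad \gamma=\xi_d\sum_a\int_{\partial\Omega}\frac{r_a^2\sigma_a^2f_a}{(\omega f_a)^{1/d}}\,dS,$$

$$\mathcal B(g)=\sum_a\left[\int_\Omega\frac{f_{1-a}\{\nabla g_a\cdot\nabla\log f_a+\tfrac12\Delta g_a\}}{(d+2)(\omega f_a)^{2/d}}-\eta_d\int_{\partial\Omega}\frac{f_{1-a}\,\nu\cdot\nabla g_a}{(\omega f_a)^{2/d}}\,dS\right],$$

and $\beta=\mathcal B(-m_0,m_1)$. Finally, put

$$h=(K/n)^{1/d},\qquad Q(K)=E\{\delta_1^2\sigma_{A_1}^2(V_1)\}.$$

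**Theorem 1.** Under Assumptions 1–2, $\alpha>0$ and $\gamma>0$. For any $L_n=o(n)$, uniformly over $1\le K\le L_n$,

$$\mathcal E(K)=\{1+o(1)\}Q(K)+\{\beta+o(1)\}^2\lambda_K^2n^{1-4/d},\tag{3}$$

and $Q(K)\asymp K^{-1}+h$. If also $K\to\infty$, then

$$Q(K)=\{1+o(1)\}(\alpha/K+\gamma h).\tag{4}$$

If $m_0$ and $m_1$ are constant, the last term of (3) is absent.

Let $K^*$ be any minimizer of $\mathcal E$ on $\{1,\dots,L\}$, and let $\mathcal E^*=\mathcal E(K^*)$.

**Theorem 2.** Under Assumptions 1–2, the following hold.

1. If $d=1$, then $K^*\sim(\alpha n/\gamma)^{1/2}$ and $\mathcal E^*\sim2(\alpha\gamma/n)^{1/2}$.
2. If $d=2$, then $K^*\sim xn^{1/3}$ and $\mathcal E^*\sim(\alpha/x+\gamma x^{1/2}+\beta^2x^2)n^{-1/3}$, where $x>0$ solves $\gamma x^{3/2}+4\beta^2x^3=2\alpha$.
3. If $d=3$ and $\beta\ne0$, then $K^*\sim\{3\alpha/(4\beta^2)\}^{3/7}n^{1/7}$ and $\mathcal E^*\sim7\alpha/(4K^*)$.
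4. If $\beta\ne0$, then $K^*=O(1)$ for $d=4$, and $K^*=1$ for all large $n$ for $d\ge5$.
5. If $m_0$ and $m_1$ are constant, then in every dimension $K^*\sim(d\alpha/\gamma)^{d/(d+1)}n^{1/(d+1)}$ and $\mathcal E^*\sim(d+1)\alpha/K^*$.

For $V=e(X)$ with support $[e_-,e_+]$, the constants in part 1 are

$$\alpha=\frac12E\left[\frac{1-V^2}{V}\sigma_1^2(V)+\frac{1-(1-V)^2}{1-V}\sigma_0^2(V)\right],$$

$$\gamma=\frac1{12}\sum_{v\in\{e_-,e_+\}}\left[\Big(\frac{1-v}v\Big)^2\sigma_1^2(v)+\Big(\frac v{1-v}\Big)^2\sigma_0^2(v)\right].$$

For example, a score uniform on $[0.1,0.9]$ with a common constant variance gives $K^*/\sqrt n\to0.408$, to three decimals.

**Theorem 3.** Let Assumptions 1–2 hold. Suppose that $d\le2$, or $\beta\ne0$, or $m_0$ and $m_1$ are constant. Then the rule of Section 3 satisfies

$$\frac{nE(\hat\tau_{\hat K}-\tau)^2-\Sigma}{\min_{K\le L}nE(\hat\tau_K-\tau)^2-\Sigma}\longrightarrow1.$$

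If $\mathcal E^*\to0$, then also $\sqrt n(\hat\tau_{\hat K}-\tau)\to N(0,\Sigma)$ in distribution. For $d=1$, both conclusions remain true if the bias term in Step 3 is omitted.

### 4.2 Second-order risk based on estimated regressions

Let $\phi(X)$ be a bounded feature vector of fixed dimension, with $E(\phi\phi^\top\mid A=a)$ nonsingular. Let $\theta_a$ be the population least squares coefficient in arm $a$. Let $\hat\theta_a$ be the sample coefficient, projected onto a fixed ball that contains $\theta_a$ in its interior. The linear model may be wrong.

**Theorem 4.** Let Assumptions 1–2 hold with $u_a=\theta_a^\top\phi$. Suppose that $A\perp X\mid V$ and that $E(\phi\mid V=v)$ is $C^2$. Replacing $u_a$ by $\hat\theta_a^\top\phi$ multiplies $\mathcal E(K)$ by $1+o(1)$, uniformly over $K\le L$. Theorems 2 and 3 hold for the resulting estimator.

### 4.3 Behavior of anchored cross-validation

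**Theorem 5.** Let Assumptions 1–2 hold with fixed regressions and $n$ even. Suppose that $\beta\ne0$ or that $m_0$ and $m_1$ are constant. Let the candidates lie in $\{1,\dots,L\}$, include $1$, and number at most a power of $\log n$. Suppose that $\hat v\ge0$ and $P\{n\hat v(1)\le C_0\}\to1$ for some constant $C_0>0$. Then, for any sequence $J\ge1$ and every $\iota>0$,

$$\liminf_nP\{\mathcal E(\hat K_{\rm cv})>n^{-\iota}\}>0.$$

The condition on $\hat v(1)$ holds whenever $n\hat v(1)$ converges in probability to a constant, correct or not. By contrast, Theorem 2 gives a polynomially small $\mathcal E^*$ here if $d\le3$ or the outcome model is correct.

## 5. Discussion

For a scalar score under Assumptions 1–2, the best number of matches is determined by variance alone. Bias enters on equal terms at $d=2$. From $d=3$ it replaces the edge variance as the limiting factor, provided $\beta\ne0$.

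The theory has limits. The matching variable is fixed, so a score estimated from the same sample is excluded. The distribution is also fixed, with densities positive up to the boundary. Vanishing densities, or scores approaching zero or one, may change the optimal order. We compare only $K=o(n)$, and a $K$ proportional to $n$ can do better under a correct outcome model. Theorems 2 and 3 leave open the case $d\ge3$, $\beta=0$ with nonconstant $m_a$. We have not studied the rule's finite-sample performance.

# Supplementary Materials

Constants $c,C$ may depend on the distribution and on a moment order $q\ge2$, but not on $n$ or $K$. Uniform statements are proved along arbitrary sequences $K=o(n)$. Ties have probability zero.

If an arm is too small, we use all its units as matches, and set $\ell(i)=i$ when necessary. An arm has at most $K+1$ units with probability $O(e^{-cn})$. All statistics are bounded by powers of $n$, so we omit the resulting exponentially small errors.

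## S1. Preliminaries

Convexity and Assumption 2 give

$$c\rho^d\le\mu_aB(z,\rho)\le C\rho^d\qquad(z\in\Omega,\ \rho\le\operatorname{diam}\Omega).\tag{5}$$

Let $F$ be a symmetric statistic, and let $F'$ not depend on unit 1. Each Doob martingale difference of $F$ has $L^q$ norm at most $2\|F-F'\|_q$. The Burkholder and Minkowski inequalities then give

$$\|F-EF\|_q\le C\sqrt n\,\|F-F'\|_q.\tag{6}$$

Below, a prime on a statistic means that it is recomputed without unit 1.

### Locality

Condition on $(V_1,A_1)=(x,a)$. Call $\rho\le\operatorname{diam}\Omega$ *sparse* if some ball $B(z,\rho)$, with $z\in\Omega$ and $\|z-x\|\le\rho$, contains at most $K$ of the units $2,\dots,n$ from one of the arms. Let $\varrho$ be the supremum of the sparse radii.

Every unit that uses unit 1 as a match lies within $\varrho$ of $x$. The matches of any unit within $\varrho$ of $x$ lie within $\varrho$ of that unit, before and after unit 1 is deleted.

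**Lemma 1.** Uniformly in $(x,a)$, $\|\varrho\|_q\le Ch$, and the number of units within $\varrho$ of $x$ has $L^q$ norm at most $CK$. In particular, $\|W_1\|_q\le C$. For Lipschitz $g$,

$$\|T_K(g)-ET_K(g)\|_q\le Chn^{-1/2}.$$

*Proof.* Let $\rho>t$ be sparse, with center $z$. The point $z'=x+(t/\rho)(z-x)$ lies in $\Omega$, is within $t$ of $x$, and satisfies $B(z',t)\subset B(z,\rho)$.

Take a $t/2$-net, with at most $5^d$ points, of the part of $\Omega$ within $t$ of $x$. The ball of radius $t/2$ about one net point then contains at most $K$ units of one arm. By (5) and Chernoff's inequality,

$$P(\varrho>t)\le Ce^{-cnt^d}\qquad(t\ge Ch).$$

This bounds $\|\varrho\|_q$. The count within $2^kh$ of $x$ has $L^{2q}$ norm at most $C2^{kd}K$. Summing over dyadic ranges of $\varrho$ with Cauchy–Schwarz bounds the count within $\varrho$.

For $F=nT_K(g)$, deleting unit 1 removes its own term and changes one match for each of $M_1$ other units. Hence $|F-F'|\le C\varrho(1+W_1)$, and (6) applies. ∎

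### Boundary coordinates

Translate $\Omega$ so that it contains $B(0,r_*)$ for some $r_*>0$. Write its points as $(1-s)y$ with $y\in\partial\Omega$. The volume element is $(1-s)^{d-1}(y\cdot\nu)\,ds\,dS(y)$, and $y\cdot\nu\ge r_*$.

The *layer at scale $h$* is $\{s\le\Lambda h\}$, for a large constant $\Lambda$. Its volume is $O(h)$. Points outside it are at distance at least $\Lambda r_*h$ from $\partial\Omega$.

Fix an arm $a$, and put $\rho=h\{\omega f_a(y)\}^{-1/d}$ and $x_h(y,t)=y-t\rho y/(y\cdot\nu)$. At almost every $y$ the supporting hyperplane is unique. There $(\Omega-y)/\rho$ increases to a half-space $H$, up to a null set, and the image of $x_h(y,t)$ is a fixed point at depth $t$.

Suppose $F_h$ is uniformly bounded on the layer, and $F_h\{x_h(y,t)\}\to F(y,t)$ almost everywhere, with $F=0$ for $t>2$. Changing variables and applying dominated convergence gives

$$h^{-1}\int_{\rm layer}F_h\longrightarrow\int_{\partial\Omega}(\omega f_a)^{-1/d}\int_0^2F(y,t)\,dt\,dS(y).\tag{7}$$

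## S2. Proof for Theorem 1

### S2.1 The matching discrepancy

**Lemma 2.** If $g$ is $C^1$, then $ET_K(g)=o(h)$. If $g$ is $C^2$, then

$$ET_K(g)=\{\mathcal B(g)+o(1)\}\lambda_Kn^{-2/d},\qquad nE\{\bar\psi\,T_K(g)\}=O(h^2).$$

*Proof.* Fix $z$ and $a$. Give each unit in arm $a$ the value $\mu_aB(z,\|V-z\|)$. Give each other unit an independent value uniform on $(\mu_a(\Omega),1)$. These values are i.i.d. uniform on $(0,1)$. Their $K$th and $(K+1)$th order statistics have $L^q$ norms $O(K/n)$.

*The mean.* Let $b_a(z,u)$ be the $\mu_a$-average of $g_a-g_a(z)$ over the ball about $z$ of mass $u$. Let $U$ be the $(K+1)$th order statistic of $n-1$ uniforms. Given $U$, the $K$ matches of a unit at $z$, in random order, are i.i.d. from $\mu_a$ restricted to the ball of mass $U$. Thus

$$ET_K(g)=E\Phi(U),\qquad \Phi(u)=\sum_a\int f_{1-a}(z)b_a(z,u)\,dz.$$

Let $g$ be $C^2$, and use the layer at scale $u^{1/d}$. Outside it, the ball lies in $\Omega$. A uniform point in a ball of radius $\rho$ has covariance $\rho^2I/(d+2)$. Taylor expansion therefore gives, uniformly,

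$$b_a(z,u)=\Big\{\frac u{\omega f_a(z)}\Big\}^{2/d}\,\frac{\nabla g_a\cdot\nabla\log f_a+\frac12\Delta g_a}{d+2}+o(u^{2/d}).$$

Inside the layer, $u^{-1/d}b_a$ is bounded. In boundary coordinates, the rescaled averaging set converges to the truncated ball that defines $j(t)$. Its centroid is displaced by $-j(t)\nu$, with $j(t)=0$ for $t\ge1$. Hence

$$u^{-1/d}b_a\to-\{\omega f_a(y)\}^{-1/d}j(t)\,\nu\cdot\nabla g_a(y).$$

By (7), $\Phi(u)=\{\mathcal B(g)+o(1)\}u^{2/d}$ as $u\to0$. Also,

$$EU^{2/d}=\lambda_K\frac{\Gamma(n)}{\Gamma(n+2/d)},\qquad EU^{1+2/d}=o(h^2).$$

The second relation makes $U$ above any fixed level negligible, so the expansion follows.

For $C^1$ functions, $b_a=o(u^{1/d})$ outside the layer and $O(u^{1/d})$ inside it. Thus $\Phi(u)=o(u^{1/d})$, which gives the first claim.

*The covariance.* Put $F=nT_K(g)$ and $I(x,a)=E(F-F'\mid V_1=x,A_1=a)$. By symmetry and $E\psi_1=0$,

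$$nE\{\bar\psi T_K(g)\}=E\{\psi_1(F-F')\}=E\{\psi_1I(V_1,A_1)\}.$$

It suffices to show that $\int|I(x,a)|dx=O(h^2)$. Unit 1's own term contributes $Eb_{1-a}(x,U)$ to $I$. Its absolute value integrates to $O(h^2)$ by the bounds above.

For the other terms, define

$$\mathcal C_u(x)=\{z\in\Omega:\mu_aB(z,\|z-x\|)<u\}.$$

Let $\bar g(z,u)$ be the $f_a$-weighted average of $g_a$ on the sphere about $z$ that encloses mass $u$. Let $U$ now be the $K$th order statistic of $n-2$ uniforms. A unit at $z$ uses unit 1 exactly when $z\in\mathcal C_U(x)$, and its replacement match lies on that sphere. The remaining contribution to $I$ is therefore

$$\frac{n-1}KE\int_{\mathcal C_U(x)}f_{1-a}(z)\{g_a(x)-\bar g(z,U)\}\,dz.\tag{8}$$

By (5), $\mathcal C_u(x)\subset B(x,Cu^{1/d})$. So the inner integral is always $O(u^{1+1/d})$.

If $x$ is outside the layer at scale $u^{1/d}$, then $\bar g(z,u)=g_a(z)+O(u^{2/d})$. Moreover, $\mathcal C_u(x)$ differs from a ball centered at $x$ by a set of volume $O(u^{1+1/d})$. The linear Taylor term integrates to zero over that ball, so the inner integral is $O(u^{1+2/d})$.

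The layer has volume $O(u^{1/d})$. Hence the absolute value of (8) integrates in $x$ to at most $C(n/K)EU^{1+2/d}=O(h^2)$. ∎

### S2.2 The matching weights

**Lemma 3.** We have $\xi_d>0$ and $Q(K)\asymp K^{-1}+h$. If $K\to\infty$, then (4) holds.

*Proof.* The balls $B(x+s\vartheta,s)$ increase with $s$. For $t>2$, this shows that the set defining $w(t)$ is $B(x_t,1)$, so $w(t)=1$. For $1<t<2$, the set contains $B(x_t,1)$. It also contains a neighborhood of the point one unit from $x_t$ toward $\partial H$, because the unit ball about that point leaves $H$. Thus $w>1$ on $(1,2)$, and $\xi_d>0$.

Condition on $(V_1,A_1)=(x,a)$, and write $r=r_a(x)$. Let $\mathcal C$ be the set of $z\in\Omega$ for which $B(z,\|z-x\|)$ contains fewer than $K$ units of arm $a$. Put $Z=(n/K)\mu_{1-a}(\mathcal C)$. Since $\mathcal C$ lies within $\varrho$ of $x$, all moments of $Z$ are bounded.

Condition further on all treatments and on the positions in arm $a$. Then $M_1$ is binomial with $n_{1-a}$ trials and success probability $KZ/(np)$, where $p=P(A=1-a)$. Since $\|n_{1-a}/(np)-1\|_q=O(n^{-1/2})$,

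$$E(\delta_1^2\mid x,a)=\frac{EZ+o(1)}K+\big\{\|Z-r\|_2+O(n^{-1/2})\big\}^2.\tag{9}$$

The first term is the mean binomial variance of $W_1$. Its average over $(x,a)$ is $\{1+o(1)\}/K$, because $\sum_iW_i=n$. Together with Lemma 1, this gives $Q(K)\asymp1$ for bounded $K$. From now on, let $K\to\infty$.

*Outside the layer.* For $z\notin\mathcal C_{2K/n}(x)$, Chernoff's inequality and (5) give

$$P(z\in\mathcal C)\le\exp(-cK-cn\|z-x\|^d).$$

By Minkowski's inequality, these points contribute $O(e^{-cK})$ to $Z$ in $L^2$.

On $\mathcal C_{2K/n}(x)$, write $z=x+s\vartheta$ and change from $s$ to

$$u=\mu_aB(x+s\vartheta,s)=s^d\int_{B(\vartheta,1)}f_a(x+sy)\,dy.$$

Since the densities are $C^1$, we have $f_{1-a}(z)dz=\{r+O(h)\}\,du\,d\vartheta$, where $d\vartheta$ is the uniform probability measure.

Let $U_\vartheta$ be the mass at which the balls in direction $\vartheta$ first capture $K$ units of arm $a$, truncated at $2K/n$. Then, in $L^2$,

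$$Z-r=\frac r{\sqrt K}\int G_\vartheta\,d\vartheta+O(h+e^{-cK}),\qquad G_\vartheta=\frac{nU_\vartheta-K}{\sqrt K}.$$

Each $U_\vartheta$ is distributed as a truncated $K$th order statistic of $n-1$ uniforms. Hence $EG_\vartheta^4\le C$.

For fixed $y$ and large $K$, the event $G_\vartheta\le y$ says that the ball of mass $(K+y\sqrt K)/n$ contains at least $K$ units of arm $a$. The counts in two such balls have variances $K\{1+o(1)\}$. Their correlation tends to $|B(\vartheta,1)\cap B(\vartheta',1)|/\omega$.

By the bivariate Lindeberg theorem, $(G_\vartheta,G_{\vartheta'})$ tends to a standard normal pair with this correlation. The fourth moment bound gives convergence of $EG_\vartheta G_{\vartheta'}$. Dominated convergence then gives $E(\int G_\vartheta d\vartheta)^2\to\kappa_d$.

This holds along any sequence of points outside the layer. Thus (9) gives, uniformly there,

$$E(\delta_1^2\mid x,a)=(r+\kappa_dr^2)/K+o(K^{-1}+h).$$

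Integrating against $\sigma_a^2f_a$ and summing over arms yields $\alpha/K+o(K^{-1}+h)$.

*Inside the layer.* Take $x=x_h(y,t)$, with rescaled image $x_t$, and write $z=y+\rho\tilde z$. The arm-$a$ count in $B(z,\|z-x\|)$, divided by $K$, tends in probability to

$$\omega^{-1}|B(\tilde z,\|\tilde z-x_t\|)\cap H|.$$

For $d\ge2$ this limit increases strictly along rays from $x_t$, so it equals one only on a null set. For $d=1$ the same conclusion holds unless $t=2$.

Also, $P(z\in\mathcal C)\le C\exp(-c\|\tilde z-x_t\|^d)$ and $n\rho^d/K=1/\{\omega f_a(y)\}$. Dominated convergence gives $Z\to r_a(y)w(t)$ in $L^1$, and bounded moments upgrade this to $L^2$. By (9),

$$E(\delta_1^2\mid x,a)\to r_a(y)^2\{w(t)-1\}^2.$$

The left side is uniformly bounded. By (7), the layer contributes $\gamma h+o(h)$ to $Q(K)$. This proves (4). The order of $Q(K)$ for general sequences follows by passing to subsequences. ∎

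### S2.3 Combining the terms

Let $\mathcal G=\sigma\{(V_i,A_i):i\le n\}$. Given $\mathcal G$, the units are independent and the $\varepsilon_i$ are centered. Thus $nEN_K^2=Q(K)$ and $E(N_KB_K)=0$.

Put $k_a=(2a-1)\chi_a+(1+r_a)\sigma_a^2$, which is $C^1$. We have $E\{k_{1-A}(V)\}=E\{r_A(V)k_A(V)\}$. Hence (1) and Lemma 2 give

$$nE(\bar\psi N_K)=E\{\delta_1k_{A_1}(V_1)\}=ET_K(k)=o(h).$$

Lemmas 1 and 2 give $n\operatorname{Var}(B_K)=O(h^2)$ and $nE(\bar\psi B_K)=O(h^2)$. Squaring (2),

$$\mathcal E(K)=Q(K)+n(EB_K)^2+o(h),\qquad nE(N_K+B_K)^2\sim\mathcal E(K).\tag{10}$$

Lemmas 2 and 3 now give the theorem. For constant $m_a$, we have $B_K=0$. ∎

## S3. Proof for Theorem 2

By Theorem 1, $\mathcal E\ge\{1-o(1)\}Q$ uniformly. The function $\alpha/K+\gamma(K/n)^{1/d}$ is minimized at the value in part 5. Any sequence attaining its minimum up to a factor $1+o(1)$ is asymptotic to that value.

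For $K=O(n^{1/(d+1)})$, the bias term in (3) is $o\{Q(K)\}$ in three cases: $d=1$; $d=2$ with $\beta=0$; and constant $m_a$. This proves parts 1 and 5, and part 2 when $\beta=0$.

Now let $\beta\ne0$. Then $\mathcal E(K)\asymp K^{-1}+h+nh^4$ uniformly, which determines the order of $K^*$.

- For $d=2$, $n^{1/3}\mathcal E(\lfloor xn^{1/3}\rfloor)\to\alpha/x+\gamma x^{1/2}+\beta^2x^2$.
- For $d=3$, $n^{1/7}\mathcal E(\lfloor xn^{1/7}\rfloor)\to\alpha/x+\beta^2x^{4/3}$.

Both limits are locally uniform and have the stated unique minimizers. For $d=4$, $\mathcal E(K)\asymp K$. For $d\ge5$, $\mathcal E(K)\sim\beta^2\lambda_K^2n^{1-4/d}$ uniformly, and $\lambda_K$ is strictly increasing. ∎

## S4. Proof for Theorem 3

The idea is to show that the selection probabilities are so nearly deterministic that their dependence on $\bar\psi$ does not affect the excess risk.

### S4.1 The deterministic criterion

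We have

$$\tfrac12E\{(R_i-R_{\ell(i)})^2\mid\mathcal G\}=\sigma_{A_i}^2(V_i)+O(\|V_i-V_{\ell(i)}\|).$$

By Lemma 1 with $K=1$, this distance has $L^q$ norm $O(n^{-1/d})$. Expand $(1+W_i)^2=(1+r_i+\delta_i)^2$, and apply (1) and Lemma 2 to $g_a=(1+r_a)\sigma_a^2$. This gives

$$E\hat S(K)=E[\{1+r_A(V)\}^2\sigma_A^2(V)]+Q(K)+o(h)+O(n^{-1/d}).$$

Now $Q(K_1)$ is polynomially small, whereas $Q(K)\ge c/\log n$ for $K\le K_0$ and for $K=L$. So $E\hat q(K)\sim Q(K)$ at these values. By (4), $E\hat Q(K)\sim Q(K)$ uniformly over $K\le L$. Define

$$\bar{\mathcal E}(K)=E\hat Q(K)+n(\lambda_K/\lambda_L)^2\{E(\hat\tau_L-\hat\tau_1)\}^2.$$

By Lemma 2, $\bar{\mathcal E}$ also has the form (3). Its bias term is exponentially small for constant $m_a$.

Fix $\zeta\in(0,1)$, and let $\mathcal N=\{K:\bar{\mathcal E}(K)\le(1+\zeta)\min\bar{\mathcal E}\}$. If $\beta\ne0$, then $\bar{\mathcal E}\sim\mathcal E$ uniformly. If $\beta=0$, both functions are at least $\{1-o(1)\}Q$, and both are asymptotic to $Q$ for $K=O(n^{1/(d+1)})$. In either case, uniformly on $\mathcal N$,

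$$\mathcal E^*\le\mathcal E(K)\le\{1+\zeta+o(1)\}\mathcal E^*,\qquad K=O(\sqrt n),\qquad h+n^{-1/2}\le C\min(1,\mathcal E^*).\tag{11}$$

### S4.2 Concentration of the criterion

Deleting unit 1 gives $\sum_{i\ge2}|W_i-W_i'|\le1+W_1$. It changes $\ell(i)$ only for units within the radius $\varrho$ defined for $K=1$. By Lemma 1, $\max_iW_i$ and $\max_iW_i'$ have $L^q$ norms $O(n^\iota)$ for every $q$ and every $\iota>0$.

The deletion therefore changes $n\hat S(K)$ and $n\hat\tau_K$ by $O(n^\iota)$ in every $L^q$, for every $\iota>0$. Fix $\iota>0$ small in terms of $d$. By (6) and Markov's inequality, outside an event of probability smaller than every power of $1/n$, all the statistics $\hat S(K)$, $\hat\tau_1$ and $\hat\tau_L$ used by the rule are within $n^{-1/2+\iota}$ of their means. Work on this good event.

There $\hat Q/E\hat Q=1+O(n^{-1/2+2\iota})$. The square root of the bias term differs from its deterministic version by $O(n^{2\iota}h^2)$. By the triangle inequality in $\mathbb R^2$, and since $\bar{\mathcal E}\ge ch$,

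$$\Big|\big(\hat{\mathcal E}/\bar{\mathcal E}\big)^{1/2}-1\Big|\le Cn^{2\iota}\big(n^{-1/2}+h^2\bar{\mathcal E}^{-1/2}\big)\le Cn^{2\iota}(n^{-1/2}+h^{3/2}).\tag{12}$$

If $\beta\ne0$, then $\bar{\mathcal E}\ge cnh^4$, so the middle bound tends to zero uniformly in $K$. If $\beta=0$, the last bound tends to zero for $K\le n^{3/4}$. For larger $K$ in that case,

$$\hat{\mathcal E}\ge\hat Q\ge cn^{-1/(4d)}\gg n^{-1/(d+1)}\asymp\mathcal E^*.$$

Consequently, $\hat{\mathcal E}(K)\ge(1+\zeta/2)\min\hat{\mathcal E}$ outside $\mathcal N$. Step 4 selects such a $K$ with probability at most $n(1+\zeta/2)^{-\log^2n}$.

On $\mathcal N$, (11) bounds (12) by $n^{-c}\min(1,\mathcal E^*)^{1/2}$. The selection probabilities there satisfy

$$\hat p_K=p_K\big[1+o\{\min(1,\mathcal E^*)^{1/2}\}\big],\tag{13}$$

where $p_K\propto\bar{\mathcal E}(K)^{-\log^2n}$ is a deterministic distribution on $\mathcal N$. The error bound is uniform and nonrandom.

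### S4.3 Risk after selection

Put $F_K=n(\hat\tau_K-\tau)^2-n\bar\psi^2$. Then $EF_K=\mathcal E(K)$ and $|F_K|\le Cn$. By (10) and Cauchy–Schwarz,

$$E|F_K|\le C\{\mathcal E(K)+\mathcal E(K)^{1/2}\}.$$

The bad event and selections outside $\mathcal N$ are negligible. By (13),

$$nE(\hat\tau_{\hat K}-\tau)^2-\Sigma=\sum_KE(\hat p_KF_K)=\sum_{K\in\mathcal N}p_K\mathcal E(K)+o(\mathcal E^*).$$

Apply (11) and let $\zeta\downarrow0$ to obtain the first claim.

The same argument gives $nE(\hat\tau_{\hat K}-\tau-\bar\psi)^2=O(\mathcal E^*)$, which proves the normal limit. For $d=1$, we have $\mathcal E\sim Q$ whenever $K=O(\sqrt n)$. The argument given for $\beta=0$ therefore also applies to the rule without its bias term. ∎

## S5. Proof for Theorem 4

Fitting the regressions changes $\sqrt n\,\hat\tau_K$ by

$$\Delta_K=\sqrt n\sum_a(2a-1)(\hat\theta_a-\theta_a)^\top I_a,\qquad I_a=\frac1n\sum_i\{1-1(A_i=a)(1+W_i)\}\phi(X_i).$$

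Put $g_a(v)=E(\phi\mid V=v)$, $g_{1-a}=0$ and $\tilde\phi_i=\phi(X_i)-g_a(V_i)$. Since $A\perp X\mid V$, the $\tilde\phi_i$ are centered given $\mathcal G$. By (1),

$$I_a=\bar I_a-\frac1n\sum_i1(A_i=a)\delta_i\tilde\phi_i-T_K(g),$$

where $\bar I_a$ averages the bounded centered i.i.d. vectors $\{1-1(A_i=a)(1+r_i)\}\tilde\phi_i$. Conditional independence and Lemmas 1–3 give

$$\|I_a\|_4\le C(n^{-1/2}+h^2),\qquad \|I_a-\bar I_a\|_2\le C\{(Q/n)^{1/2}+h^2\}=o(Q),$$

because $Q\ge c(h+n^{-1/2})$.

The sample Gram matrices concentrate exponentially. Expanding their inverses gives $\hat\theta_a-\theta_a=\bar G_a+O(n^{-1})$ in every $L^q$, where $\bar G_a$ is an average of bounded centered i.i.d. vectors. Thus $E\Delta_K^2\le C(n^{-1}+h^4)=o(Q)$. By (10), the cross moment of $\Delta_K$ with $\sqrt n(N_K+B_K)$ is $o\{\mathcal E(K)\}$.

A product of three bounded centered sample means has expectation $O(n^{-2})$. Hölder's inequality therefore gives

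$$E(\sqrt n\,\bar\psi\,\Delta_K)=n\sum_a(2a-1)E(\bar\psi\,\bar G_a^\top\bar I_a)+O(n^{-1})+o(Q)=o(Q).$$

This proves the first claim, and Theorem 2 carries over.

For Theorem 3, fitting changes each $\hat S(K)$ and $\hat\tau_K$ by at most $C\max_a\|\hat\theta_a-\theta_a\|(1+\max_iW_i)^2$. The good event of Section S4.2 thus holds with the same deterministic centers. The estimator remains bounded, and the second relation in (10) remains true with $\Delta_K/\sqrt n$ added to $N_K+B_K$. The rest of the proof is unchanged. ∎

## S6. Proof for Theorem 5

Call a candidate *good* if $\mathcal E(K)\le n^{-\iota}$. For large $n$, $K=1$ is not good. Define

$$b_0=\frac1J\sum_j\{\tau+\bar\psi(H_j)-\hat\tau_1(H_j^c)\}.$$

For $K>1$, the difference $\hat b(K)-b_0$ averages the half-sample remainders $N_K+B_K$. Under the hypothesis on $\beta$ or $m_a$, (3) shows that the excess risks at sample sizes $n/2$ and $n$ have the same order. By (10), Minkowski's inequality and a union bound,

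$$\max_{K\ \rm good}\sqrt n\,|\hat b(K)-b_0|\to0\quad\text{in probability}.$$

It suffices to show that $\liminf P(nb_0^2>2C_0)>0$. On this event, apart from a set of vanishing probability, $K=1$ has a smaller criterion than every good candidate.

Given $\mathcal G$ and the splits, $nb_0$ is a constant plus a sum of independent centered variables $\zeta_i$, one for each unit. By Lemma 1 and Minkowski's inequality, their unconditional fourth moments are bounded uniformly in $J$.

Averaging $\zeta_1$ over the splits gives $s_1\varepsilon_1\{r_{A_1}(V_1)-W^\circ\}$. Here $W^\circ$ is the mean one-match weight of unit 1 in a random half-sample that contains it.

Condition on all treatments and on the positions in unit 1's arm. Then $W^\circ=\sum_j\pi(V_j)$ is a sum of i.i.d. terms over the opposite arm. The value $\pi(z)$ is the probability that the half-sample includes $j$ and excludes all competitors of unit 1 that are closer to $z$.

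On the full-sample Voronoi cell of unit 1 within its arm, $\pi=(n/2-1)/(n-1)\ge1/3$. Since $EM_1\to1$ for $K=1$, and $W^\circ$ has bounded moments, the mean conditional variance of $W^\circ$ is at least $1/9-o(1)$. Jensen's inequality now gives $E\zeta_1^2\ge c$.

Thus the conditional variance of $\sqrt n\,b_0$, given $\mathcal G$ and the splits, has mean at least $c$ and a bounded second moment. By the Paley–Zygmund inequality, it exceeds $c/2$ with probability bounded away from zero. On that event, the conditional Berry–Esseen error is $O_p(n^{-1/2})$.

A normal variable with any mean and variance at least $c/2$ exceeds $\sqrt{2C_0}$ in absolute value with probability bounded away from zero. This completes the proof. ∎
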